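# NECESSARY AND SUFFICIENT CONDITIONS ON SEARCH DIRECTIONS FOR CONVERGENCE OF SOME PATH-FOLLOWING METHODS FOR THE MONOTONE SEMI-DEFINITE LCP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider analytic rules for choosing a primal-dual search direction for the monotone semi-definite LCP, and the long-step method that keeps the eigenvalues of the normalized complementarity product in a fixed interval. Call a rule exact if its directions are symmetric parts of solutions of the unsymmetrized Newton equation. With any rule that is not exact, the method fails on some semi-definite program, although started at a feasible pair of identity matrices. With any exact rule that obeys uniform monotonicity, norm and Lipschitz bounds on the interval, the method has convergence ratio $1-O(n)^{-1}$ from a feasible start. In particular, the method can stall with the Alizadeh-Haeberly-Overton direction. For narrow neighborhoods, we classify the infinite family of directions that Tseng formed from nested products of matrix powers. Such a direction gives a polynomial short-step method if and only if certain partial sums of its exponents lie in $[-1,1]$.

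## 1 Introduction

Primal-dual methods for linear programming have one natural Newton direction. For the semi-definite linear program (SDLP) and the monotone semi-definite linear complementarity problem (SDLCP) they have many, because the Newton system generally has no symmetric solution. One remedy is to solve the system in nonsymmetric matrices and keep the symmetric parts. This gives the direction of [4] and the Kojima-Shindoh-Hara (KSH) family [7]. Another is to symmetrize the equation. This gives the Alizadeh-Haeberly-Overton (AHO) direction [1] and the Monteiro-Zhang (MZ) family [11, 16, 23]. The Nesterov-Todd (NT) direction [17] arises in both ways [6, 20]. Todd [19] compares twenty directions.

In a narrow neighborhood of the central path, polynomial bounds are known for the MZ, KSH and Monteiro-Tsuchiya families [12, 13, 14]. In wide neighborhoods, which permit long steps, they are known for the commutative class within the MZ family [16, 18], for Monteiro-Tsuchiya directions [13], and in the framework of [3]. The latter results do not cover the AHO direction, which is valued for its accuracy and local convergence [1, 5] (see [10] for a recent account). That direction may fail to exist far from the central path [20], but it exists in a wide neighborhood of constant radius [15]. To our knowledge, whether it admits a convergent long-step method has not been settled.

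Tseng [22, Sec. 2] observed that nested matrix products give infinitely many well-defined directions, all of which agree in the LP case, and he asked which of them are amenable to a convergence analysis. He also asked whether a direction considered by Todd, called the Half direction in [19], can be used at all, and whether his own one-parameter family lies in the KSH family.

We answer these questions for primal-dual directions, and find that the KSH form of the Newton equation is what decides convergence with long steps. For an analytic rule that is not of this form, the long-step method fails from the standard starting point, whatever the width of the neighborhood and the centering parameter (Thm. 5.1). For a rule of this form that satisfies uniform regularity bounds, the method attains the usual LP bound (Thm. 5.2). Thus, among regular rules, mere convergence implies polynomial convergence. The sufficiency part abstracts the analyses in [13, 16], and the necessity part is our main contribution.

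It follows that the AHO method can stall and that, for analytic scalings, the commutativity assumption of [16] is necessary. In neighborhoods defined through $xy+yx$, the AHO method can instead need exponentially many steps (Prop. 5.3). In narrow neighborhoods, the Half direction works, and Tseng's nested products obey a simple combinatorial criterion (Thm. 6.2). Of the two further examples he offered, one works and one does not. All negative results concern methods whose steps remain in the stated neighborhood.

We now describe the problem, in the notation of [22]. Let $\mathcal S$ be the space of $n\times n$ symmetric matrices with a given block-diagonal structure, and let $\mathcal S_+$ and $\mathcal S_{++}$ be its positive semi-definite and positive definite elements. We write $e$ for the identity matrix, $\langle x,y\rangle:=\mathrm{tr}[x^Ty]$, and
$$x\odot y:=x^{1/2}yx^{1/2}.$$
The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Linear mappings on $\mathcal S$ carry the norm induced by $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm of a vector.

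We are given $(\bar x,\bar y)\in\mathcal S\times\mathcal S$ and a subspace $\mathcal F\subset\mathcal S\times\mathcal S$ that is maximal monotone, i.e., $\dim\mathcal F=\dim\mathcal S$ and $\langle u,v\rangle\ge0$ on $\mathcal F$. A pair is *feasible* if it lies in $(\bar x,\bar y)+\mathcal F$. The problem is to find a feasible $(x,y)\in\mathcal S_+\times\mathcal S_+$ with $\langle x,y\rangle=0$. The constraint $y=Mx+q$ of [22] is a special case. An SDLP is the case $\mathcal F=\mathcal L\times\mathcal L^\perp$, with $\mathcal L$ a subspace of $\mathcal S$.

## 2 Rules for Choosing Search Directions

Given $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ and a direction $(u,v)$, we always write
$$z:=x\odot y,\qquad d:=x^{-1}\odot u,\qquad h:=x\odot v,$$
so that $\langle u,v\rangle=\langle d,h\rangle$. For $\omega>0$ and $\sigma\in[0,1]$, the search direction solves
$$Gd+h=\sigma\omega e-z,\qquad (u,v)+(1-\sigma)(x-\bar x,y-\bar y)\in\mathcal F,\tag{2.1}$$
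where $G:\mathcal S\mapsto\mathcal S$ is linear. If $G$ is strictly monotone, this square system is nonsingular, since a solution of the homogeneous system has $0\le\langle d,h\rangle=-\langle d,Gd\rangle$ (cf. [22, Lem. 2.1]).

A *rule* assigns a mapping $G(x,y)$ to each pair of positive definite matrices of each order. We require that $G(x,y)$ be real-analytic in $(x,y)$ and that
$$G(x,x^{-1})=I,\qquad G(x,ty)=tG(x,y)\quad\forall t>0.\tag{2.2}$$
A rule is applied block by block. On a $1\times1$ block, (2.2) gives the usual equation $yu+xv=\sigma\omega-xy$. We will consider the following choices.

**1. MZ rules.** Let $p=p(x,y)$ be nonsingular, analytic in $(x,y)$ and homogeneous in $y$. Setting the symmetric part of $p(uy+xv+xy-\sigma\omega e)p^{-1}$ to zero gives (2.1), with $G$ defined by
$$b(Gd)+(Gd)b=bdz+zdb,\qquad b:=x\odot(p^Tp).\tag{2.3}$$
The AHO rule has $p=e$, so $b=x$. A rule is in the *commutative class* if $bz=zb$ everywhere. In an eigenbasis of $b$, each entry of $Gd-\omega d$ is a convex combination of the corresponding entries of $d(z-\omega e)$ and its transpose. Hence, for every $p$,
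$$\|G-\omega I\|\le\sqrt2\,\|z-\omega e\|_\infty.\tag{2.4}$$

**2. Word rules** [22]. A *word* is an expression
$$W=\ell_1^{a_1}\odot\big(\ell_2^{a_2}\odot(\cdots\odot\ell_m^{a_m})\big),$$
in which the letters $\ell_j$ alternate between $x$ and $y$, the $a_j$ are nonzero reals, and the exponents of each letter sum to 1. For $\tau\in[0,\frac12]$, let
$$Gd:=\tfrac12\left(W^\tau dW^{1-\tau}+W^{1-\tau}dW^\tau\right).\tag{2.5}$$
This $G$ is self-adjoint, and its eigenvalues lie between the extreme eigenvalues of $W$. Tseng analyzed $W=x\odot y$, which gives the NT direction when $\tau=\frac12$, and $W=y\odot x$.

**3. The Half rule.** Here $Gd:=y\odot u=cdc^T$, where $c:=y^{1/2}x^{1/2}$.

**4. KSH directions.** Choose a maximal monotone subspace of pairs of skew-symmetric block-diagonal matrices, and let
$$Gd:=(d+\tilde d)z+\tilde h,\tag{2.6}$$
where $(\tilde d,\tilde h)$ is the element of that subspace making the right-hand side symmetric. [It exists and is unique because $\langle\tilde d,\tilde dz+\tilde h\rangle>0$ on the subspace whenever $\tilde d\ne0$.] We allow the subspace to vary arbitrarily with the iterate, so these directions need not come from a rule.

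We call a rule *exact* if, for all $x,y,d$, the relation (2.6) holds with some skew-symmetric $\tilde d,\tilde h$. No monotonicity is imposed on them. In unscaled terms, the directions of an exact rule satisfy
$$(u+\tilde u)y+x(v+\tilde v)=\sigma\omega e-xy$$
for some skew-symmetric $\tilde u,\tilde v$.

**Lemma 2.1** *A rule is exact if and only if, for all $x,y,d$,*
$$w^T(Gd)w=\lambda\,w^Tdw\qquad\text{whenever } zw=\lambda w.\tag{2.7}$$

**Proof.** Clearly (2.6) implies (2.7). Conversely, work in a basis in which $z=\mathrm{diag}[\zeta_i]$, and let $f:=Gd-\frac12(dz+zd)$. By (2.7) and polarization, $f_{ij}=0$ when $\zeta_i=\zeta_j$. Set $\tilde d_{ij}:=2f_{ij}/(\zeta_j-\zeta_i)$ when $\zeta_i\ne\zeta_j$, and $\tilde d_{ij}:=0$ otherwise. Then $Gd$ is the symmetric part of $(d+\tilde d)z$. ■

To test words we use a matrix version of Magnus's argument for free groups [8]. Given alternating letters $\ell_1,\dots,\ell_k$, index rows and columns by $0,\dots,k$. Let $q_x$ have ones in positions $(j-1,j)$ and $(j,j-1)$ for those $j$ with $\ell_j=x$, and zeros elsewhere. Define $q_y$ likewise. For $\delta\in(0,1)$ and a positive diagonal matrix $g$, let
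$$x:=g\odot(e+\delta q_x),\qquad y^{-1}:=g\odot(e+\delta q_y).\tag{2.8}$$
Both matrices consist of diagonal blocks of order at most 2, so all their powers are tridiagonal. Therefore
$$\big[\ell_1^{t_1}\cdots\ell_k^{t_k}\big]_{0k}=\prod_{j=1}^k\big[\ell_j^{t_j}\big]_{j-1,j}.\tag{2.9}$$
When $g=e$, the $j$th factor is $\frac12((1+\delta)^{\pm t_j}-(1-\delta)^{\pm t_j})$, which is nonzero if $t_j\ne0$.

**Lemma 2.2**

*(a) An MZ rule is exact if and only if it is in the commutative class. In particular, the AHO rule is not exact.*

*(b) A word rule is exact if and only if the word is $x\odot y$. In that case it gives a KSH direction for every $\tau$.*

*(c) The Half rule is not exact.*

**Proof.** (a) Let $zw=\lambda w$, and let the symmetric matrix $s$ solve $bs+sb=ww^T$. Then $a:=sb-\frac12ww^T$ is skew-symmetric, and (2.3) gives
$$w^T(Gd)w=\langle zsb+bsz,d\rangle=\lambda w^Tdw+\langle za-az,d\rangle.$$
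If $b$ commutes with $z$, then so do $s$ and $a$, and (2.7) holds. Conversely, suppose (2.7) holds and $z$ has simple eigenvalues. Then $a=0$, so $ww^Tb^{-1}=2s$ is symmetric and $w$ is an eigenvector of $b$. Thus $bz=zb$ for such $z$, and for all $z$ by continuity.

(b) Summing (2.7) over an orthonormal eigenbasis gives $G^*e=z$, that is, $W=z$. Written out, $W$ is a product of $k=2m-1$ nonzero powers of alternating letters. Apply (2.8) to these letters with $g=e$. Then $W_{0k}\ne0$. On the other hand, $z_{0k}=[x^{1/2}yx^{1/2}]_{0k}=0$ unless $k=3$ and $\ell_1=x$.

Now let $W=z=\mathrm{diag}[\zeta_i]$. Then $[Gd]_{ij}=\nu_{ij}d_{ij}$, where $\nu_{ij}$ lies between the geometric and arithmetic means of $\zeta_i,\zeta_j$. The relation (2.6) holds with
$$\tilde d_{ij}=\frac{2\nu_{ij}-\zeta_i-\zeta_j}{\zeta_j-\zeta_i}\,d_{ij},\qquad \tilde h_{ij}=\frac{2\zeta_i\zeta_j-\nu_{ij}(\zeta_i+\zeta_j)}{\zeta_j-\zeta_i}\,d_{ij}$$
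for $\zeta_i\ne\zeta_j$, the other entries being zero. The first numerator is nonpositive and the second is negative. Thus $\tilde d_{ij}=\chi_{ij}\tilde h_{ij}$ with numbers $\chi_{ij}=\chi_{ji}\ge0$ independent of $d$. These equations define a maximal monotone subspace.

(c) Here (2.7) says that $c^Tw=\pm\sqrt\lambda\,w$ for every eigenvector $w$ of $z$. Then $c$ is symmetric, which forces $xy=yx$. ■

## 3 An Infeasible Path-Following Method

For $0<\gamma<1<\Gamma\le\infty$ and $0<\beta<1$, define the wide and narrow neighborhoods as the following sets of triples $(x,y,\omega)\in\mathcal S_{++}\times\mathcal S_{++}\times(0,\infty)$:
$$\mathcal N(\gamma,\Gamma):=\{\gamma\omega e\preceq z\preceq\Gamma\omega e\},\qquad \mathcal N_2(\beta):=\{\|z-\omega e\|\le\beta\omega\}.$$

**Algorithm 3.1** *Choose one of these neighborhoods $\mathcal N$, a $\sigma\in(0,1)$, and $(x^0,y^0,\omega^0)\in\mathcal N$. Given $(x,y,\omega):=(x^t,y^t,\omega^t)$, solve* (2.1) *and let*
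$$\pi(\alpha):=(x+\alpha u,\ y+\alpha v,\ \omega_\alpha),\qquad\omega_\alpha:=(1-\alpha(1-\sigma))\omega.$$
*Let $\theta^t$ be the largest $\theta\in[0,1]$ such that $\pi(\alpha)\in\mathcal N$ for all $\alpha\in[0,\theta]$. The next iterate is $\pi(\theta^t)$.*

The infeasibility decreases in proportion to $\omega^t$, and by the *convergence ratio* we mean a bound on $\omega^{t+1}/\omega^t$. For MZ rules and exact rules we have $G^*e=z$. At feasible points of an SDLP, the relation $\omega=\langle x,y\rangle/n$ is then preserved, so that with $\mathcal N=\mathcal N(\gamma,\Gamma)$ this is the customary long-step method.

We consider two kinds of start: a feasible one, and a *large* one. The latter is $(\rho_pe,\rho_de,\rho_p\rho_d)$, where $x^*\preceq\rho_pe$ and $y^*\preceq\rho_de$ for some solution $(x^*,y^*)$. When studying one iteration we rescale the $y$-space so that $\omega=1$, as (2.2) permits. Note that the matrix $z$ at $\pi(\alpha)$ is similar to $(e+\alpha d)(z+\alpha h)$.

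The next lemma uses a standard argument of Mizuno [9].

**Lemma 3.1** *Let an iterate lie in $\mathcal N(\gamma,\Gamma)$, with $\omega=1$ and $\Gamma<\infty$. Suppose that, for some $L\ge1$,*
$$\|G\|\le L,\qquad\langle f,Gf\rangle\ge\|f\|^2/L\quad\forall f\in\mathcal S.\tag{3.1}$$
*Then $\|d\|\le L\|\sigma e-z\|+(L^2+1)\rho$, where $\rho=0$ for a feasible start and $\rho=(1-\sigma)(\Gamma+2)n/\gamma$ for a large start.*

**Proof.** For a feasible start let $\bar d=\bar h=0$. For a large start let $\mu:=1/\omega^0$. Then $(x,y)-\mu(x^0,y^0)-(1-\mu)(x^*,y^*)\in\mathcal F$, and monotonicity gives
$$\mu(\langle x,y^0\rangle+\langle x^0,y\rangle)\le\langle x,y\rangle+2\mu\langle x^0,y^0\rangle\le(\Gamma+2)n.$$
The matrices $\bar d:=(1-\sigma)\mu\,x^{-1}\odot(x^0-x^*)$ and $\bar h:=(1-\sigma)\mu\,x\odot(y^0-y^*)$ are positive semi-definite. Bounding their norms by their traces and using $x^{-1}\preceq y/\gamma$, we get $\|\bar d\|+\|\bar h\|\le\rho$.

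In both cases (2.1) gives $\langle d+\bar d,h+\bar h\rangle\ge0$. Hence
$$\|d+\bar d\|^2/L\le\langle d+\bar d,\ \sigma e-z+G\bar d+\bar h\rangle,$$
and the bound follows. ■

A *trap* in $\mathcal N$ is an SDLP together with a feasible $\pi_0\in\mathcal N$ having the following property. From any feasible point of $\mathcal N$ sufficiently near $\pi_0$, no sequence of steps along solutions of (2.1) halves $\omega$ while its segments remain in $\mathcal N$. Here $\sigma\in[0,1]$ and the nonnegative step length may be chosen freely at every step. Thus no adaptive choice of these parameters escapes a trap.

**Lemma 3.2** *Let $\pi_0=(x,y,1)\in\mathcal N$ and $\langle\hat d,G\hat d\rangle>0$. For the SDLP with $(\bar x,\bar y)=(x,y)$ and $\mathcal L$ spanned by $x\odot\hat d$, the direction at $\pi_0$ has*
$$d=t\hat d,\qquad t=\langle\hat d,\sigma e-z\rangle/\langle\hat d,G\hat d\rangle.\tag{3.2}$$
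*Let $\psi$ be a continuously differentiable function near $\pi_0$ that vanishes at $\pi_0$ and is nonnegative on $\mathcal N$. If $\dot\psi:=\frac{d}{d\alpha}\psi(\pi(\alpha))|_{\alpha=0}$ is negative for all $\sigma\in[0,1]$, then $\pi_0$ is a trap.*

**Proof.** The second condition in (2.1) says that $d=t\hat d$ and $\langle\hat d,h\rangle=0$, which gives (3.2). In particular, the system is nonsingular near $\pi_0$, and $V(\pi,\sigma):=(u,v,-(1-\sigma)\omega)$ is continuous there.

On a small ball around $\pi_0$, in which $\frac34<\omega<\frac54$, $V$ is bounded and $\nabla\psi(\pi')\cdot V(\pi,\sigma)$ is bounded above by a negative constant for all $\pi,\pi',\sigma$. So, for some $C$, a sequence of steps inside the ball decreases $\psi$ by at least its length divided by $C$. Since $\psi\ge0$ on $\mathcal N$, that length is at most $C$ times the initial value of $\psi$. A sequence starting near enough to $\pi_0$ therefore never leaves the ball. ■

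## 4 Centering and Steering Properties of Search Directions

We first show that a quantitative form of (2.7) guarantees a step of the same order as in the LP case.

**Lemma 4.1** *Let $\mathcal N=\mathcal N(\gamma,\Gamma)$, with $\Gamma<\infty$, and let $\omega=1$. Suppose that*
$$|w^T(Gd-\lambda d)w|\le K\|d\|\,|(z-\lambda e)w|\tag{4.1}$$
*for $\lambda\in\{\gamma,\Gamma\}$ and every unit vector $w$ supported in one block. Then the step length is at least $\kappa/(1+\|d\|^2)$, where $\kappa>0$ depends only on $\gamma,\Gamma,\sigma,K$.*

**Proof.** Let $\alpha\le\frac12$ and $\alpha\|d\|\le\frac12$, and put $\Delta_\lambda:=z+\alpha h-\lambda\omega_\alpha(e+\alpha d)^{-1}$. Then $\pi(\alpha)\in\mathcal N$ if and only if $\Delta_\gamma\succeq0\succeq\Delta_\Gamma$. By (2.1),
$$\begin{aligned}\Delta_\lambda={}&(1-\alpha)(z-\lambda e)+\alpha\sigma(1-\lambda)e-\alpha(Gd-\lambda d)\\&-\lambda\alpha^2\big[(1-\sigma)d+\omega_\alpha d^2(e+\alpha d)^{-1}\big].\end{aligned}$$
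Let $\epsilon:=|w^T(z-\lambda e)w|$. Since $z-\lambda e$ is semi-definite, $|(z-\lambda e)w|^2\le\Gamma\epsilon$. With the plus sign for $\lambda=\gamma$ and the minus sign for $\lambda=\Gamma$, we obtain
$$\begin{aligned}\pm w^T\Delta_\lambda w&\ge\tfrac12\epsilon+\alpha\sigma|1-\lambda|-\alpha K\|d\|\sqrt{\Gamma\epsilon}-\Gamma\alpha^2(\|d\|+2\|d\|^2)\\&\ge\alpha\sigma|1-\lambda|-\Gamma\alpha^2(\tfrac12K^2+3)(1+\|d\|^2),\end{aligned}$$
where the second inequality follows by minimizing over $\epsilon$. The last expression is nonnegative for $\alpha\le\kappa/(1+\|d\|^2)$, with a suitable $\kappa\le\frac12$. ■

The key lemma below shows that, in a wide neighborhood, the linear constraints impose no restriction on what one block may do during finitely many iterations. A *formal step* passes from $(x,y,\omega)$ to $(x+u,y+v,\sigma\omega)$, where $(u,v)$ satisfies only the first equation in (2.1). It is *admissible* if its whole segment lies in $\mathcal N$. Prescribing the iterates first and choosing the subspace afterwards is an idea familiar from lower bounds for LP [21].

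**Lemma 4.2** *Fix a rule, $\sigma\in(0,1)$ and $\mathcal N=\mathcal N(\gamma,\Gamma)$, with $\Gamma\le\infty$. Consider $J$ consecutive formal steps from $(e,e,1)$, all admissible except possibly the last. One can adjoin finitely many $1\times1$ blocks, preserving these properties, so that all $J+1$ points are feasible for one SDLP.*

**Proof.** Denote the points by $(x_t,y_t,\omega_t)$, so that $\omega_t=\sigma^t$. It suffices to make the $J\times J$ matrix $[\langle x_s-e,y_t-e\rangle]_{s,t\ge1}$ vanish. We can then take $(\bar x,\bar y)=(e,e)$ and let $\mathcal L$ be the span of the $x_s-e$.

Write the values in a new scalar block as $(1+\xi_t,1+\eta_t)$, with $\xi_0=\eta_0=0$. The block adds $\xi\eta^T$ to the above matrix. Its steps are formal if
$$(1+\eta_{t-1})(1+\xi_t)+(1+\xi_{t-1})(\eta_t-\eta_{t-1})=\omega_t.$$
For $\eta$ in a small ball around $0$ in $\Re^J$, this determines $\xi$ as a smooth function of $\eta$, with
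$$\xi=r-T\eta+O(|\eta|^2),\qquad r_t:=\omega_t-1,\qquad (T\eta)_t:=\omega_{t-1}\eta_t-(\omega_{t-1}-\omega_t)\eta_{t-1}.$$
For $\eta=0$ the segments are exactly central, so the steps are admissible if the ball is small. We may also interchange $\xi$ and $\eta$. Let $\Xi$ be the set of all resulting matrices $\xi\eta^T$ and $\eta\xi^T$. We will show that every $J\times J$ matrix is a finite sum of elements of $\Xi$.

*Claim: if $\langle R,\cdot\rangle\ge0$ on $\Xi$, then $R=0$.* The hypothesis says that $\xi^TR\eta\ge0$ and $\xi^TR^T\eta\ge0$ for small $\eta$. The first-order terms give $R^Tr=Rr=0$. The second-order terms then give
$$T^TR+R^TT\preceq0,\qquad T^TR^T+RT\preceq0.$$
Let $\mathcal K:=\ker R\cap\ker R^T$. Both quadratic forms vanish at any $\eta\in\mathcal K$, so both matrices annihilate $\eta$. This gives $R^TT\eta=RT\eta=0$. Thus $\mathcal K$ contains $r$ and is invariant under $T$.

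The eigenvalues of $T$ are the distinct numbers $\omega_0,\dots,\omega_{J-1}$. If $R\ne0$, then $\mathcal K^\perp$ contains an eigenvector $l$ of $T^T$, say with eigenvalue $\omega_{j-1}$. It satisfies $l_t=0$ for $t>j$, and
$$(\omega_{t-1}-\omega_{j-1})\,l_t=(\omega_t-\omega_{t+1})\,l_{t+1}\qquad(t<j).$$
Hence its nonzero entries have one sign. Since every $r_t$ is negative, $l^Tr\ne0$. This contradicts $r\in\mathcal K$ and proves the claim.

Let $\Sigma$ be the set of finite sums of elements of $\Xi$. The partial derivatives of the two parametrizations of $\Xi$, taken at all points of the ball, span $\Re^{J\times J}$. Otherwise some nonzero $\langle R,\cdot\rangle$ would be constant, hence zero, on $\Xi$. Choose $J^2$ independent derivatives and add the corresponding curves, each with its own parameter. By the inverse function theorem, $\Sigma$ contains a nonempty open set $U$.

By the claim and the separation theorem, the convex cone generated by $\Xi$ is the whole space. Hence some combination of elements of $\Xi$ with nonnegative rational coefficients lies in $-U$. Clearing denominators and adding the corresponding integer multiple of $U$, we see that $\Sigma$ contains a neighborhood of $0$. As $\Sigma$ is closed under addition, it is the whole space. ■

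## 5 Convergence Analysis in Wide Neighborhoods

**Theorem 5.1** *Consider a rule that is not exact, and let $\mathcal N=\mathcal N(\gamma,\Gamma)$ with any $0<\gamma<1<\Gamma\le\infty$.*

*(a) There is a trap in $\mathcal N$ at which $\omega=\langle x,y\rangle/n$.*

*(b) For every $\sigma\in(0,1)$ there is an SDLP, with $(e,e)$ feasible, on which Algorithm 3.1 started at $(e,e,1)$ fails. After finitely many unit steps, either* (2.1) *is singular or the step length is zero. If $G(e,y)$ is strictly monotone for every $y$, as it is for the AHO, word and Half rules, the SDLP can be chosen so that no singular system occurs.*

**Proof.** By Lem. 2.1, (2.7) fails in some order $k\ge2$. Write $z=q\,\mathrm{diag}[\zeta_i]\,q^T$ with $q\in SO(k)$, and let $w$ be the first column of $q$. The matrix $G^*(ww^T)-\zeta_1ww^T$ is an analytic function of $(x,q,\zeta)$ on a connected manifold and is not identically zero. It is therefore nonzero on a dense set. Choose a point of this set with $\zeta_1<\zeta_i<\zeta_1/\gamma$ for $i>1$, and rescale by (2.2) so that $\zeta_1=\gamma$.

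We obtain $\hat x$, $\hat z$, $w$ and $d_0$ such that $\gamma e\preceq\hat z\prec e$, the eigenvalue $\gamma$ of $\hat z$ is simple with unit eigenvector $w$, and
$$w^T(Gd_0-\gamma d_0)w<0.\tag{5.1}$$
Let $\psi$ be the least eigenvalue of $z$ on this block, minus $\gamma\omega$. At the chosen point, with $\omega=1$, the derivative of that eigenvalue along a formal step is $w^T(dz+h)w$. Hence
$$\dot\psi=\sigma(1-\gamma)-w^T(Gd-\gamma d)w,\tag{5.2}$$
where $d$ is restricted to this block.

(a) Scale $d_0$ so that $|\langle d_0,Gd_0\rangle|<1$. Adjoin $N$ scalar blocks with $z=\zeta$, for a fixed $\zeta\in(1,\Gamma)$. Let $\hat d$ equal $d_0$ on the first block and $N^{-1/2}$ on these. Adjoin further scalar blocks, with $\hat d=0$ and $z\in(\gamma,\Gamma)$, to make $\mathrm{tr}[z]=n$. In (3.2),
$$t=\frac{\langle d_0,\sigma e-\hat z\rangle-\sqrt N(\zeta-\sigma)}{\langle d_0,Gd_0\rangle+\zeta}\to-\infty\quad\text{as }N\to\infty,$$
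uniformly in $\sigma\in[0,1]$. By (5.1) and (5.2), $\dot\psi<0$ for large $N$, and Lem. 3.2 applies.

(b) We steer one block from $(e,e,1)$ to the chosen point by two kinds of formal step.

A step with $d=0$ is always admissible, and it ends at a central point, i.e., one with $z=\omega e$. From a central point, normalized so that $\omega=1$, we may take any $d$, with $h=-(1-\sigma)e-d$. If $e+d\succ0$, the eigenvalues of $z/\omega$ along that step are
$$1-\frac{\alpha^2}{\omega_\alpha}\,\delta(\delta+1-\sigma),\tag{5.3}$$
where $\delta$ ranges over the eigenvalues of $d$. Since $\alpha^2/\omega_\alpha$ increases with $\alpha$, the step is admissible if its endpoint is in $\mathcal N$.

Let $f\succeq0$ be the function of $\hat z$ defined by $f^2+(1-\sigma)f=\sigma(e-\hat z)$, and let $x':=\hat x\odot(e+f)^{-1}$. For a large integer $j$, alternate $j$ times between a step with $d=(x')^{1/j}-e$ and a step with $d=0$. These steps are admissible and end at a central point with $x=x'$.

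Next take the step with $u=\hat x-x'$. Its $d$ has the same eigenvalues as $f$, so it is admissible by (5.3). In the normalization $\omega=1$, it ends at $y=(1+\sigma)(x')^{-1}-(x')^{-1}\hat x(x')^{-1}$, for which
$$\hat x\odot y=(1+\sigma)(e+f)-(e+f)^2=\sigma\hat z.$$
We have thus reached $x=\hat x$ and $z/\omega=\hat z$. Finally, take a formal step whose $d$ is a negative multiple of $d_0$, large enough that (5.2) is negative. This step leaves $\mathcal N$ immediately.

Apply Lem. 4.2. In the resulting SDLP, each formal step solves (2.1). Unless one of the systems is singular, Algorithm 3.1 takes all but the last of these steps in full, and then has step length zero forever.

If $G(e,y)$ is always strictly monotone, density lets us choose the point so that $G$ is strictly monotone at $(\hat x,\hat z)$. At the earlier points, $G/\omega$ is close to $I$ for large $j$, by (2.2) and compactness. On scalar blocks $G$ is positive. So no system is singular. For the three kinds of rule named, $G(e,y)$ is given by (2.5) with $W=y$ and a suitable $\tau$, and so is strictly monotone. ■

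Call a rule *regular on* $[\gamma,\Gamma]$ if there is an $L$, independent of the order and of $x$, such that (3.1) holds and
$$\|G(x,y)-G(x,y')\|\le L\|x\odot y-x\odot y'\|$$
whenever the eigenvalues of $x\odot y$ and $x\odot y'$ lie in $[\gamma,\Gamma]$. For example, the AHO mapping is linear in $z$ for fixed $x$, so by (2.4) it is regular on $[\frac12,\frac32]$.

**Theorem 5.2** *Let $0<\gamma<1<\Gamma<\infty$ and $\sigma\in(0,1)$, and run Algorithm 3.1 in $\mathcal N(\gamma,\Gamma)$. For a rule that is regular on $[\gamma,\Gamma]$, the following are equivalent.*

*(i) On every SDLP with $(e,e)$ feasible, the start $(e,e,1)$ gives $\omega^t\to0$.*

*(ii) The rule is exact.*

*(iii) There is a $\kappa>0$ such that, on every monotone SDLCP, the convergence ratio is $1-\kappa/n$ from a feasible start and $1-\kappa/n^2$ from a large start.*

*Moreover, (iii) holds for arbitrary KSH directions, with $\kappa$ depending only on $\gamma,\Gamma,\sigma$.*

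**Proof.** Clearly (iii) implies (i). Since regularity excludes singular systems, (i) implies (ii) by Thm. 5.1(b).

Assume (ii), and normalize $\omega=1$. Fix a block, a unit vector $w$ in it, and $\lambda\in\{\gamma,\Gamma\}$. On that block let
$$z':=\lambda e+(e-ww^T)(z-\lambda e)(e-ww^T).$$
The eigenvalues of $z'$ lie in $[\gamma,\Gamma]$. Also $z'w=\lambda w$ and $\|z-z'\|\le\sqrt2\,|(z-\lambda e)w|$. Applying (2.7) at $(x,x^{-1}\odot z')$ and using the Lipschitz bound, we obtain (4.1) with $K=\sqrt2L$. By Lem. 3.1, $\|d\|^2=O(n)$ for a feasible start and $\|d\|^2=O(n^2)$ for a large start. Now Lem. 4.1 gives (iii).

For a KSH direction let $a:=d+\tilde d$. Since $Gd$ is the symmetric part of $az$,
$$\|Gd\|\le\Gamma\|a\|,\qquad\langle d,Gd\rangle=\langle a,az\rangle+\langle\tilde d,\tilde h\rangle\ge\gamma\|a\|^2\ge\gamma\|d\|^2.$$
Hence $\|a\|\le(\Gamma/\gamma)\|d\|$, and (3.1) holds with $L=\Gamma^2/\gamma$. Finally, $w^T(Gd-\lambda d)w=w^Ta(z-\lambda e)w$, which gives (4.1) with $K=\Gamma/\gamma$. We conclude as before. ■

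By Lem. 2.2, Thm. 5.1 applies to every MZ rule outside the commutative class, to the Half rule, and to every word other than $x\odot y$.

We have not estimated the size of the SDLP in Thm. 5.1(b), but the trap in part (a) is explicit for the AHO rule. In $\mathcal N(1-\beta,1+\beta)$, take
$$\hat x=\mathrm{diag}[3,1],\quad w=(1,1)^T/\sqrt2,\quad\hat z=e-\beta ww^T,\quad d_0=\mathrm{diag}[1,-1].$$
Adjoin $N$ scalar blocks with $z=1+\beta$ and $\hat d=N^{-1/2}$, and $N-1$ with $z=1-\beta$ and $\hat d=0$. Then $n=2N+1=\mathrm{tr}[z]$. From (2.3), the left-hand side of (5.1) is $-\beta/4$, and $t=-\sqrt N(1+\beta-\sigma)/3$. Thus $\dot\psi\le\beta(1-\beta\sqrt N/12)$, and there is a trap as soon as $\beta\ge17/\sqrt{n-1}$.

One might try to rescue the AHO direction by defining the neighborhood through $xy+yx$. This does not give a polynomial method either.

**Proposition 5.3** *For each $\sigma\in(0,1)$ there is a $\kappa>0$ with the following property. For every integer $K\ge1$ there are an SDLP with $n=2$ and a feasible central start, both with rational data of $O(1+\log K)$ bits, such that any sequence of AHO steps with this $\sigma$, whose segments satisfy $xy+yx\succeq0$, needs at least $\kappa\sqrt K$ steps to halve $\omega$.*

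**Proof.** Consider the SDLP with $(\bar x,\bar y)=(e,e)$ and $\mathcal L$ spanned by $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, started at $(e,e,1)$. Our example is its image under $(x,y)\mapsto(pxp,p^{-1}yp^{-1})$, where $p=\mathrm{diag}[K,1]$. In the original variables, the steps are MZ steps with scaling $p$, and the symmetric part of $pxyp^{-1}$ must be positive semi-definite.

At the start, (3.2) gives $[uv]_{12}=-\frac6{25}(1-\sigma)^2$. By (2.4) and (3.2), there is a ball around the start, independent of $K$, in which $\omega>\frac12$, the direction is bounded, and $|[uv]_{12}|$ is bounded away from zero.

In this ball, semi-definiteness forces $[xy]_{12}=O(1/K)$. Along a step, $[xy]_{12}$ is a quadratic in $\alpha$ with leading coefficient $[uv]_{12}$. So each step covers a distance $O(K^{-1/2})$ inside the ball, and $\Omega(\sqrt K)$ steps are needed to leave it. ■

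## 6 Convergence Analysis in Narrow Neighborhoods

In a narrow neighborhood exactness is not needed. The following sufficient condition isolates the estimate behind [22, Lem. 4.2] and [12].

**Theorem 6.1** *Suppose there is an $L\ge1$, independent of the order and of $x$, such that*
$$\|G-I\|\le L\|z-e\|\qquad\text{whenever }\|z-e\|\le1/L.\tag{6.1}$$
*Let $0<\beta\le10^{-4}/L$. Take $\sigma=1-\beta/\sqrt n$ for a feasible start and $\sigma=1-\beta/n$ for a large start. Then Algorithm 3.1 in $\mathcal N_2(\beta)$ takes unit steps, so its convergence ratio is $\sigma$. The Half rule satisfies* (6.1) *with $L=4$.*

**Proof.** Normalize $\omega=1$. We have $\|G-I\|\le\frac12$ and $\|\sigma e-z\|\le2\beta$. Applying Lem. 3.1 with $\gamma=\frac12$, $\Gamma=2$ and the constant 2 in (3.1), we get $\|d\|\le44\beta$, and hence $\|h\|\le68\beta$. By (2.1),
$$(e+\alpha d)(z+\alpha h)-\omega_\alpha e=(1-\alpha)(z-e)+\alpha(dz-Gd)+\alpha^2dh.\tag{6.2}$$
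For $\alpha\in[0,1]$, the norm of this matrix is at most
$$(1-\alpha)\beta+\alpha\big(44(L+1)+44\cdot68\big)\beta^2\le(1-\alpha)\beta+\alpha\sigma\beta=\beta\omega_\alpha.$$
A symmetric matrix similar to it has no larger norm, by Schur's inequality. Since also $e+\alpha d\succ0$, we have $\pi(\alpha)\in\mathcal N_2(\beta)$.

For the Half rule let $f:=c-e$, so that $z-e=f+f^T+f^Tf$. The eigenvalues of $f$ are real, so $\mathrm{tr}[f^2]\ge0$ and $\|f+f^T\|\ge\sqrt2\|f\|$. Therefore
$$\sqrt2\|f\|-\|f\|^2\le\|z-e\|.$$
If $\|z-e\|<\frac12$, this excludes $\|f\|=1/\sqrt2$. Moving $z$ linearly to $e$ with $x$ fixed, we see by continuity that $\|f\|<1/\sqrt2$. Then $\|f\|\le\sqrt2\|z-e\|$, and $\|G-I\|\le2\|f\|+\|f\|^2\le4\|z-e\|$. ■

Define the *heights* of a word by
$$s_0:=0,\qquad s_j:=\begin{cases}s_{j-1}+a_j&\text{if }\ell_j=x,\\ s_{j-1}-a_j&\text{if }\ell_j=y.\end{cases}$$
Note that $s_m=0$.

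**Theorem 6.2** *Consider a word rule with $m$ letters and any $\tau\in[0,\frac12]$.*

*(a) If $|s_j|\le1$ for all $j$, then* (6.1) *holds with $L=2m$, and Thm. 6.1 applies.*

*(b) Otherwise, for every $\beta\in(0,1)$, there is a trap in $\mathcal N_2(\beta)$ with $n=m+1$.*

**Proof.** Let $b_j:=x$ if $\ell_j=x$, and $b_j:=y^{-1}$ otherwise. Put $t_j:=(s_j-s_{j-1})/2$. Then $W=FF^T$, where
$$F=b_1^{t_1}\cdots b_m^{t_m}=\prod_{j=1}^{m-1}b_j^{s_j/2}b_{j+1}^{-s_j/2}.\tag{6.3}$$

(a) Let $\phi:=\|z-e\|\le1/(2m)$ and $\chi:=1/(1-\phi)$. Then $\chi^{-1}b_{j+1}\preceq b_j\preceq\chi b_{j+1}$. The Löwner-Heinz theorem [2, Ch. V] states that $a\mapsto a^s$ preserves the semi-definite order for $0\le s\le1$. Together with inversion, it gives
$$\chi^{-1}b_{j+1}^{s_j}\preceq b_j^{s_j}\preceq\chi\, b_{j+1}^{s_j}.$$
So each factor on the right of (6.3) has its singular values in $[\chi^{-1/2},\chi^{1/2}]$. The eigenvalues of $W$, and hence those of $G$, lie in $[\chi^{-m},\chi^m]\subset[1-2m\phi,1+2m\phi]$.

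(b) Let $|s_i|>1$. Apply (2.8) to $\ell_1,\dots,\ell_m$, where $g$ has the entry $K$ in positions $0,\dots,i-1$ and 1 in the others. Let $K\to\infty$ if $s_i>1$, and let $K\to0$ if $s_i<-1$.

In the product (2.9) for $F_{0m}$, the $j$th factor is a nonzero constant times $K^{t_j}$ for $j<i$, and a nonzero constant for $j>i$. The $i$th factor is
$$\delta\sqrt K\,\frac{\lambda_1^{t_i}-\lambda_2^{t_i}}{\lambda_1-\lambda_2},$$
where $\lambda_1,\lambda_2$ are the eigenvalues of $\left[\begin{smallmatrix}K&\delta\sqrt K\\\delta\sqrt K&1\end{smallmatrix}\right]$. In either limit, these eigenvalues are of order $K$ and 1. Since $t_i\ne0$, for some $\kappa>0$ we eventually have
$$|F_{0m}|\ge\kappa K^{s_i/2}\,\frac{\sqrt K}{1+K}\to\infty.$$

The eigenvalues of $z$ are those of $(e+\delta q_x)(e+\delta q_y)^{-1}$. They do not depend on $K$, and they tend to 1 as $\delta\to0$. Fix a small $\delta$, and multiply $y$ by a constant so that $\|z-e\|=\beta$ and $z-e\succeq\epsilon e$ for some $\epsilon>0$.

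The largest eigenvalue $\Lambda$ of $W$ tends to infinity. Since $\det W=\det z$ is constant, its least eigenvalue $\lambda$ tends to zero. With corresponding unit eigenvectors $w_1,w_2$, let $\hat d:=\Lambda^{-2/3}w_1w_1^T+w_2w_2^T$. Then
$$G\hat d=\Lambda^{1/3}w_1w_1^T+\lambda w_2w_2^T,\qquad\langle\hat d,G\hat d\rangle=\Lambda^{-1/3}+\lambda\to0,\qquad\langle\hat d,\sigma e-z\rangle\le-\epsilon.$$
So $t\to-\infty$ in (3.2), uniformly in $\sigma\in[0,1]$. For $\psi:=\beta^2\omega^2-\|z-\omega e\|^2$, the identity (6.2) gives
$$\dot\psi=2\sigma\beta^2+2t\,\langle z-e,\ G\hat d-\hat dz\rangle.$$
The inner product is at least $\epsilon\Lambda^{1/3}-O(1)$. Hence $\dot\psi\to-\infty$, and Lem. 3.2 applies. ■

The word rules therefore fall into exactly three classes:

1. The word $x\odot y$ works in both narrow and bounded wide neighborhoods.
2. Every other word with heights in $[-1,1]$ works in sufficiently small narrow neighborhoods, but in no wide one.
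3. Every remaining word works in neither.

Of the examples proposed in [22], $x^{1/2}\odot(y\odot x^{1/2})$ has heights $\frac12,-\frac12,0$ and is in the second class. The word $x^2\odot(y\odot x^{-1})$ has heights $2,1,0$ and is in the third, even though its direction always exists, is unique, and reduces to the usual one for LP.
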